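# An elementary proof of the oracle inequality for the Lasso-MLE estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meynet and Maugis-Rabusseau (2012) gave an oracle inequality for penalized maximum likelihood over a data-driven collection of sparse Gaussian mixtures. It is proved here by rounding the mixture parameters once and computing exponential moments, without chaining, peeling or any external theorem. The penalty is covered exactly as stated, including a range of dimensions in which the original argument needs a larger one. Their general model selection theorem, under local bracketing entropy, is also proved from first principles. There the chain runs along decreasing upper brackets, so all its increments have one sign and adaptive truncation is unnecessary.

**Key-words:** Gaussian mixtures, Oracle inequality, Random model collection, Bracketing entropy, Maximum likelihood.

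## 1 Introduction

Model-based clustering describes a population by a finite mixture with one component per cluster. In high dimension, few variables may carry the cluster structure, and these must be chosen together with the number of components. Pan and Shen (2007) use an $\ell_1$ penalty for this purpose. The Lasso-MLE procedure of Meynet and Maugis-Rabusseau (2012), cited below as MM, uses that penalty only to list candidate models. It then refits each candidate by maximum likelihood and selects one by a penalized criterion.

The main result of MM, their Theorem 1, bounds the risk of this estimator. It is deduced from their Theorem 2, on general random collections of models. The central estimate is imported from the proof of Theorem 7.11 of Massart (2007), which rests on chaining with adaptive truncation (Ossiander, 1987; Pollard, 2002). The entropy calculations are adapted from Maugis and Michel (2011). Devijver (2015) follows the same route for mixture regression, starting from Cohen and Le Pennec (2011). Kaji (2026) relaxes the bounded likelihood ratio assumption for a deterministic sieve.

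A more elementary tradition bounds the risk through the Hellinger affinity. See Barron and Cover (1991), Li (1999) and Brinda and Klusowski (2018) for countable models, Zhang (2006) for upper brackets, and Barron *et al.* (2008) for continuous parameters. Its risk bounds compare the estimator with a deterministic oracle, and a single discretization does not recover the local entropy integral.

In this paper, the two theorems of MM are proved independently of each other. Theorem 1 follows from the affinity argument just credited, with one scalar inequality handling the random oracle. Theorem 2 follows from the observation that nested upper brackets have nonnegative differences, whose lower deviations are sub-Gaussian under a second moment alone. Nesting brackets is standard, and so is this deviation bound (see Maurer, 2003). I have not found them combined to remove truncation. Table 1 compares the arguments.

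| Task | MM and the results it uses | This paper |
|---|---|---|
| Likelihood bound, Theorem 1 | Theorem 2 | Affinity on one finite set |
| Size of a mixture model | Two-sided brackets at all scales, entropy integral, fixed point | One rounding |
| Random oracle | Moment lemma, Bernstein's inequality, union over pairs of models | One scalar inequality |
| Likelihood bound, Theorem 2 | Chaining with adaptive truncation | One telescoping sum |

Table 1: Ingredients of the two proofs.

Section 2 fixes the notation. Section 3 states the oracle inequality and the principle of its proof, and Section 4 comments on it. Theorem 2 is proved in Appendix A. Theorem 1 is proved in Appendix B, which needs only Lemma 1 from Appendix A. Appendix C gives an example concerning the constants and is not used in the proofs.

## 2 Gaussian mixture models

### 2.1 Notation

Let $Y_1,\dots,Y_n$ be independent with law $P$ and density $s$ on $\mathbb R^p$, and let $P_n$ be the empirical measure. Put
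$$\gamma_n(t)=-P_n\ln t,\qquad L_n(t)=P_n\ln\frac st=\gamma_n(t)-\gamma_n(s),\qquad d_H(t,u)=\|\sqrt t-\sqrt u\|_2 .$$
Ratios are taken on $\{s>0\}$. For densities, $\int\sqrt{tu}=1-d_H^2(t,u)/2$. Write $\mathrm{KL}(s,t)=P\ln(s/t)$ and $\mathrm{KL}(s,S)=\inf_{t\in S}\mathrm{KL}(s,t)$. Estimators and random subcollections are assumed measurable.

Since $x_+\le e^x$, any countable family of random variables satisfies
$$\mathbb E\sup_j\,(X_j)_+\le\sum_j\mathbb E e^{X_j}. \tag{1}$$

### 2.2 The bounded models

Let $\mathcal M$ be the set of pairs $m=(K,J)$ with $K\ge1$ and $\emptyset\ne J\subset\{1,\dots,p\}$. As in MM, $A_\mu$ and $a_\sigma\le A_\sigma$ are absolute positive constants. With $\Phi$ the Gaussian density, the model $S_m$ consists of the mixtures
$$\sum_{k=1}^K\pi_k\,\Phi(\cdot\mid\mu_k,\sigma^2I),\qquad |\mu_{kj}|\le A_\mu,\quad \mu_{kj}=0\ \text{ for } j\notin J,\quad a_\sigma\le\sigma\le A_\sigma. \tag{2}$$
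Its dimension is $D_m=K(1+|J|)$. Set
$$R=\frac{A_\sigma}{a_\sigma}\Big(1+\frac{A_\mu}{a_\sigma}\Big),\qquad B=1+\sqrt{\ln R}+\sqrt{\ln p}.$$

## 3 Model selection

### 3.1 The oracle inequality

**Theorem 1.** *Let $\mathcal M^L\subset\mathcal M$ be any nonempty random subcollection, for instance the one produced by the Lasso, and let $\hat s_m$ minimize $\gamma_n$ over $S_m$. Choose $s_m\in S_m$ with $\mathrm{KL}(s,s_m)\le2\,\mathrm{KL}(s,S_m)$. Let $\tau>0$ be such that, for every $m$ in the subcollection,*
$$s_m\ge e^{-\tau}s, \tag{3}$$
*and put $\bar\tau=1\vee\tau$. Suppose that, with $\kappa=36$ and for all $m\in\mathcal M$,*
$$\mathrm{pen}(m)\ge\kappa\frac{D_m}n\left[B^2+\ln\frac1{1\wedge B^2D_m/n}+\bar\tau\ln\frac p{D_m\wedge p}\right]. \tag{4}$$
*If $\hat m$ minimizes $\gamma_n(\hat s_m)+\mathrm{pen}(m)$ over $\mathcal M^L$, then*
$$\mathbb E\,d_H^2(s,\hat s_{\hat m})\le C\left(\mathbb E\inf_{m\in\mathcal M^L}\{\mathrm{KL}(s,S_m)+\mathrm{pen}(m)\}+\frac{\bar\tau}n\right), \tag{5}$$
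*where $C$ depends only on the absolute constants $A_\mu,a_\sigma,A_\sigma$.*

*Moreover, $C=12$ is valid if the last logarithm in (4) is replaced by $\ln(8ep/(D_m\wedge p))$, or if $D_m\le p/2$ throughout $\mathcal M^L$.*

Penalty (4) is the one stated by MM. Their proof, in their Section B.3, arrives at the version with $8ep$. The two are not equivalent uniformly in $\tau$, because $\tau$ disappears from (4) when $D_m\ge p$.

The version that MM derive is proved here by Lemma 1 and Sections B.1–B.3. Section B.4 supplies the further argument that (4) requires. Only there does $C$ come to depend on the parameter bounds, and Appendix C shows that this cannot be avoided for arbitrary random subcollections.

### 3.2 Principle of the proofs

Suppose that, for some $\beta>0$ and some random variable $Z$,
$$\beta\,d_H^2(s,t)\le L_n(t)+\mathrm{pen}(m)+Z\qquad\text{for all } m\in\mathcal M,\ t\in S_m. \tag{6}$$
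Apply this to $\hat s_{\hat m}$. By the definitions of $\hat m$ and $\hat s_m$, every $m$ in the random subcollection satisfies
$$\beta\,d_H^2(s,\hat s_{\hat m})\le L_n(s_m)+\mathrm{pen}(m)+Z. \tag{7}$$
It therefore suffices to prove (6) and to bound all the $L_n(s_m)$ simultaneously.

## 4 Discussion

The logarithms in (4) already pay for a grid so fine that rounding costs only $O(D_m/n)$ in the contrast. This is why Theorem 1 needs no chaining.

The proof also shows that the unknown $\tau$ need not enter the selection criterion. If the last term of (4) is deleted, inequality (13) below still holds, and $\tau$ appears only in the risk bound. No numerical constant has been optimized.

## A The general theorem for random model collections

An $\varepsilon$-bracket is a pair of integrable functions $0\le l\le u$ with $d_H(l,u)\le\varepsilon$. Let $\mathcal H_{[.]}(\varepsilon,S)$ be the logarithm of the least number of such brackets needed to cover $S$.

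A set $S$ of densities has Property $(\mathcal P)$ if there is a nondecreasing function $\Psi$, with $\Psi(r)/r$ nonincreasing, such that for all $r>0$ and $t_0\in S$,
$$\int_0^r\sqrt{\mathcal H_{[.]}\big(\varepsilon,\{t\in S:d_H(t,t_0)\le r\}\big)}\,d\varepsilon\le\Psi(r).$$
Its critical radius $\xi>0$ is defined by $\Psi(\xi)=\sqrt n\,\xi^2$.

**Theorem 2.** *Let $(S_m)_{m\in\mathcal M}$ be any countable family of models with Property $(\mathcal P)$ and critical radii $\xi_m$, and let $\widehat{\mathcal M}$ be a random subcollection. Take $s_m$ and $\tau$ as in Theorem 1, and weights $x_m\ge0$ with $\sum_m e^{-x_m}=\Sigma<\infty$. Suppose that, with $\kappa=10^6$,*
$$\mathrm{pen}(m)\ge\kappa(\xi_m^2+\bar\tau x_m/n)\qquad\text{for all }m\in\mathcal M .$$
*Let $\hat s_m$ minimize $\gamma_n$ over $S_m$ up to $\rho$, and let $\hat m$ minimize $\gamma_n(\hat s_m)+\mathrm{pen}(m)$ over $\widehat{\mathcal M}$ up to $\rho'$. Then, for a numerical constant $C$,*
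$$\mathbb E\,d_H^2(s,\hat s_{\hat m})\le C\left(\mathbb E\inf_{m\in\widehat{\mathcal M}}\{\mathrm{KL}(s,S_m)+\mathrm{pen}(m)\}+\bar\tau\frac{\Sigma^2}n+\rho+\rho'\right).$$

The first lemma controls the random oracle, and the second yields (6).

**Lemma 1.** *Let $(s_m)$ be countably many densities, let $\sum_m e^{-x_m}=\Sigma$, and let $T\ge1$. There is $W\ge0$ with $\mathbb EW\le\Sigma$ such that, for all $m$,*
$$P_n\Big(T\wedge\ln\frac s{s_m}\Big)\le3\,\mathrm{KL}(s,s_m)+\frac{T(x_m+W)}n .$$

*Proof.* For every real $v$,
$$e^{v\wedge1}\le2e^{-v}+3v-1 .$$
Indeed, $2e^{-v}+3v-1-e^v$ has derivative $-e^{-v}(e^v-1)(e^v-2)$, vanishes at $0$ and is positive at $1$. This settles $v\le1$, and the right side increases for $v\ge1$.

Take $v=T^{-1}\ln(s/s_m)$. Jensen's inequality gives $Pe^{-v}\le1$, so $Pe^{v\wedge1}\le\exp(3\,\mathrm{KL}(s,s_m)/T)$. Now apply (1) to $nP_n(v\wedge1)-3n\,\mathrm{KL}(s,s_m)/T-x_m$, ignoring the indices with infinite divergence. □

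**Lemma 2.** *Let $S$ have Property $(\mathcal P)$ and let $z\ge1\vee n\xi^2$. With probability at least $1-3e^{-z}$,*
$$\tfrac1{12}d_H^2(s,t)\le L_n(t)+10^6z/n\qquad\text{for all }t\in S.$$

This is an inequality of the type of Wong and Shen (1995). The averaging with $s$ in Step 1 is a variant of a device of Birgé and Massart (1993).

*Proof.* Put $r=4000\sqrt{z/n}$. It suffices to show that, with probability at least $1-2e^{-z}$,
$$-L_n(t)\le-\tfrac13d_H^2(s,t)+\tfrac1{16}r^2\qquad\text{for all }t\in S\text{ with }d_H(s,t)\le r. \tag{8}$$
Indeed, apply (8) to $(4^kz,2^kr)$ for all $k\ge0$. The failure probabilities sum to at most $3e^{-z}$. The least $k$ with $d_H(s,t)\le2^kr$ satisfies $4^kr^2\le r^2+4d_H^2(s,t)$, and the lemma follows.

**Step 1. A Lipschitz substitute for the logarithm.** For integrable $u\ge0$, set $w_u=(\sqrt{u/s}-1)/4$ and $g_u=\ln(1+w_u)$. Then $g_u$ increases with $u$, and $\|g_u-g_v\|_{L^2(P)}\le d_H(u,v)/3$. For a density $t$, concavity of the logarithm gives
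$$-L_n(t)\le8P_ng_t,\qquad Pg_t\le Pw_t=-d_H^2(s,t)/8. \tag{9}$$
Since $w-\ln(1+w)\le\frac23w^2$ for $w\ge-\frac14$,
$$\ln Pe^{g_u-Pg_u}\le P(w_u-g_u)\le d_H^2(s,u)/24. \tag{10}$$

**Step 2. Decreasing upper brackets.** The set of $t$ in (8), if nonempty, lies in a ball of radius $2r$ centred in $S$. For each $j\ge0$, cover it by a minimal number $e^{H_j}$ of brackets of size $\varepsilon_j=2^{-j}r/4$. Property $(\mathcal P)$ gives
$$\sum_{j\ge0}\varepsilon_j\sqrt{H_j}\le2\Psi(2r)\le4r\sqrt z .$$
Hence the numbers $z_j=\sum_{i\le j}(H_i+z)$ satisfy
$$z_0\le257z,\qquad\sum_{j\ge1}\varepsilon_{j-1}\sqrt{z_j}\le4\sum_{i\ge0}\varepsilon_i(\sqrt{H_i}+\sqrt z)\le18r\sqrt z .$$

Assign to each $t$ one bracket per level, and let $u_j$ be the minimum of its upper brackets at levels $0,\dots,j$. Then $u_0\ge u_1\ge\dots\ge t$ and $d_H(u_j,t)\le\varepsilon_j$. The increment $f_j=g_{u_{j-1}}-g_{u_j}$ is therefore *nonnegative*, with $L^2(P)$ norm at most $\varepsilon_{j-1}/3$. As $t$ varies, it ranges over at most $e^{H_0+\dots+H_j}$ functions.

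**Step 3. Summation.** Let $f\ge0$ with $Pf^2\le\delta^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, one has $\ln Pe^{\lambda(Pf-f)}\le\lambda^2\delta^2/2$ for all $\lambda>0$. By Markov's inequality, $(P-P_n)f\le\delta\sqrt{2x/n}$ outside an event of probability at most $e^{-x}$.

Use this for the increments, and use (10) with Markov's inequality for $u_0$. Outside an event of probability at most $\sum_{j\ge0}e^{-(j+1)z}\le2e^{-z}$, all $t$ and all $j\ge1$ satisfy
$$(P_n-P)g_{u_0}\le\frac{d_H^2(s,u_0)}{24}+\frac{z_0}n,\qquad(P-P_n)f_j\le\frac{\varepsilon_{j-1}}3\sqrt{\frac{2z_j}n}.$$
For every $N$,
$$P_ng_t\le P_ng_{u_N}=Pg_{u_N}+(P_n-P)g_{u_0}+\sum_{j=1}^N(P-P_n)f_j ,$$
and $Pg_{u_N}\to Pg_t$. With (9) and $d_H^2(s,u_0)\le2d_H^2(s,t)+r^2/8$, this gives
$$-L_n(t)\le-\frac{d_H^2(s,t)}3+\frac{r^2}{24}+8\Big(\frac{257z}n+9r\sqrt{\frac zn}\Big).$$
The last term is at most $r^2/48$, which proves (8). □

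*Proof of Theorem 2.* For each integer $i\ge1$, apply Lemma 2 to every $S_m$ with $z=n\xi_m^2+x_m+i$. Let $W'$ be the least $i$ for which all the resulting events occur. Then $\mathbb P(W'>i)\le3\Sigma e^{-i}$, so $\mathbb EW'\le1+2\Sigma$, and (6) holds with $\beta=1/12$ and $Z=\kappa W'/n$.

Thus (7) holds with $\rho+\rho'$ added. By (3) and Lemma 1 with $T=\bar\tau$, every $m\in\widehat{\mathcal M}$ satisfies
$$\tfrac1{12}d_H^2(s,\hat s_{\hat m})\le6\,\mathrm{KL}(s,S_m)+2\,\mathrm{pen}(m)+\frac{\kappa W'+\bar\tau W}n+\rho+\rho'.$$
Taking the infimum and then the expectation proves the theorem with $1+\Sigma$ in place of $\Sigma^2$.

Finally, $1\le e^{-2x_m}+2x_m\le\Sigma^2+2x_m$ for every $m$. Hence $1+\Sigma\le3\Sigma^2+4x_m$, and $\bar\tau x_m/n$ is absorbed by $\mathrm{pen}(m)$. □

## B Proof of Theorem 1

Write $\ln_+x=(\ln x)_+$ and put
$$\Lambda_m=1+\ln(Rp)+\ln_+\frac n{D_m},\qquad x_m=D_m\Big(2+\ln_+\frac p{D_m}\Big)\le2D_m\Lambda_m .$$
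For given $K$ and $|J|=j$, there are $\binom pj\le(ep/j)^j\le e^{x_m-D_m}$ models, because $(ep/j)^j$ increases on $[1,p]$ and $j\le D_m\wedge p$. Since $D_m\ge K+j$, it follows that $\sum_me^{-x_m}\le1$.

### B.1 Rounding the parameters

Gaussian densities are dominated below by slightly dilated ones, as in Genovese and Wasserman (2000), Maugis and Michel (2011) and MM.

**Lemma 3.** *Let $\eta=1\wedge(D_m/n)$. There is a set $\mathcal U_m$ of densities, with $\ln|\mathcal U_m|\le4D_m\Lambda_m$, such that each $t\in S_m$ satisfies $t\le e^{3\eta}u$ for some $u\in\mathcal U_m$.*

*Proof.* Put $h=\eta/p$, and let $u$ be the mixture obtained from (2) as follows.

- *Variance.* Choose $\tilde\sigma^2\in a_\sigma^2e^{h\mathbb Z}$ with $e^h<\tilde\sigma^2/\sigma^2\le e^{2h}$. At most $1+2\ln(A_\sigma/a_\sigma)/h\le2R/h$ values occur.
- *Means.* Round each $\mu_{kj}$ towards zero to $\tilde\mu_{kj}\in a_\sigma h\mathbb Z$. Each of the $K|J|$ free coordinates takes at most $2R/h$ values.
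- *Proportions.* Put $N_k=\lceil K\pi_k/\eta\rceil$ and $\tilde\pi_k=N_k/\sum_lN_l$. Since $\sum_lN_l\le(1+\eta)K/\eta$, one has $\pi_k\le e^\eta\tilde\pi_k$. At most $\binom{\lfloor2K/\eta\rfloor}K\le(2e/\eta)^K$ vectors occur.

Thus $|\mathcal U_m|\le(2eRp/\eta)^{D_m+1}\le e^{4D_m\Lambda_m}$. Maximizing a quadratic in $y$ gives
$$\frac{\Phi(y\mid\mu_k,\sigma^2I)}{\Phi(y\mid\tilde\mu_k,\tilde\sigma^2I)}\le\Big(\frac{\tilde\sigma}\sigma\Big)^p\exp\frac{\|\mu_k-\tilde\mu_k\|^2}{2(\tilde\sigma^2-\sigma^2)}\le e^{ph}\exp\frac{pa_\sigma^2h^2}{2a_\sigma^2h}=e^{3\eta/2},$$
so $t\le e^{3\eta}u$. □

### B.2 The affinity bound

For a density $u$,
$$\mathbb Ee^{-nL_n(u)/2}=\Big(\int\sqrt{su}\Big)^n\le e^{-nd_H^2(s,u)/2}.$$
Apply (1) to the variables $\frac n2[d_H^2(s,u)-L_n(u)]-\ln|\mathcal U_m|-x_m$. This gives $W_1\ge0$ with $\mathbb EW_1\le1$ such that
$$d_H^2(s,u)\le L_n(u)+\frac{12D_m\Lambda_m+2W_1}n\qquad\text{for all }m\text{ and }u\in\mathcal U_m .$$
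If $t\le e^{3\eta}u$, then $L_n(u)\le L_n(t)+3\eta$. Also $\int\sqrt{tu}\ge e^{-3\eta/2}$, so $d_H^2(t,u)\le3\eta$. Since $\frac12d_H^2(s,t)\le d_H^2(s,u)+d_H^2(t,u)$,
$$\tfrac12d_H^2(s,t)\le L_n(t)+\frac{18D_m\Lambda_m+2W_1}n\qquad\text{for all }m\text{ and }t\in S_m. \tag{11}$$

### B.3 Comparison with the penalty

One has $1+\ln(Rp)\le B^2$ and $\ln_+(n/D_m)\le B^2+\ln_+(n/(B^2D_m))$. The first two terms of (4) therefore ensure
$$\mathrm{pen}(m)\ge18D_m\Lambda_m/n. \tag{12}$$
So (6) and (7) hold with $\beta=1/2$ and $Z=2W_1/n$. By (3) and Lemma 1 with $T=\bar\tau$, there is $W_2\ge0$ with $\mathbb EW_2\le1$ such that every $m\in\mathcal M^L$ satisfies
$$d_H^2(s,\hat s_{\hat m})\le12\,\mathrm{KL}(s,S_m)+2\,\mathrm{pen}(m)+\frac{2\bar\tau x_m}n+\frac{4W_1+2\bar\tau W_2}n. \tag{13}$$

For the penalty with $8ep$, one has $\bar\tau x_m/n\le\mathrm{pen}(m)$ for all $m$. Under (4), the same holds when $D_m\le p/2$, since then $x_m\le4D_m\ln(p/D_m)$. Taking the infimum and the expectation in (13) proves (5) with $C=12$ in both cases.

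### B.4 Penalty (4) in dimensions above $p/2$

For these models, the Gaussian structure allows $\tau$ to be replaced by a multiple of $1+\ln n$, which (12) can absorb. In this section, constants, including those implied by $\lesssim$, depend only on $A_\mu,a_\sigma,A_\sigma$.

Put $r_m=\mathrm{KL}(s,s_m)+D_m\Lambda_m/n$. Let $m_0=(K_0,J_0)$ minimize $r_m$ over $\mathcal M$; it exists because $r_m\ge D_m/n$.

**Lemma 4.** *If $r_{m_0}\le1$, there is $W_3\ge0$ with $\mathbb EW_3\lesssim r_{m_0}$ such that $L_n(s_m)\lesssim r_m+W_3$ whenever $p/2<D_m\le n$.*

*Proof.* **Step 1. Gaussian integrals.** Let $\phi=\Phi(\cdot\mid\mu,vI)$ and $\phi'=\Phi(\cdot\mid\mu',v'I)$, with $v,v'\in[a_\sigma^2,A_\sigma^2]$. Put $\lambda=a_\sigma^2/(2A_\sigma^2)$. For $\alpha\in\{\frac12,1+\lambda\}$ and $v_\alpha=\alpha v'+(1-\alpha)v$,
$$\ln\int\phi^\alpha\phi'^{\,1-\alpha}=\frac{\alpha(\alpha-1)\|\mu-\mu'\|^2}{2v_\alpha}+\frac p2\ln\frac{v'^{\,\alpha}v^{1-\alpha}}{v_\alpha}.$$
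By the error formula for linear interpolation, the last logarithm equals $\alpha(\alpha-1)(v-v')^2/(2w^2)$, where $w$ and $v_\alpha$ lie in $[a_\sigma^2/2,2A_\sigma^2]$. So there are constants $c_0>0$ and $c\ge1$ such that $\delta(\phi,\phi')=c_0(\|\mu-\mu'\|^2+p(v-v')^2)$ satisfies
$$\int\sqrt{\phi\phi'}\le e^{-\delta(\phi,\phi')},\qquad\int\phi^{1+\lambda}\phi'^{-\lambda}\le e^{c\,\delta(\phi,\phi')}.$$

**Step 2. Comparison with a step function.** Write $s_{m_0}=\sum_k\pi_k\phi_k$ and $s_m=\sum_j\pi'_j\phi'_j$, where $K_0,K\le n$ and $r_m$ may be assumed finite. Partition $\mathbb R^p$ into cells $\Gamma_k$ according to the largest $\pi_k\phi_k$, so that $s_{m_0}\le K_0\pi_k\phi_k$ on $\Gamma_k$. Let $\Delta$ be the function equal on $\Gamma_k$ to
$$\Delta_k=\min_j\big\{\delta(\phi_k,\phi'_j)+\tfrac12\ln(1/\pi'_j)\big\}.$$
The $\phi_k$ share their variance, so $\Delta_k\le2\Delta_l+G$ for all $k,l$, with $G=8c_0A_\mu^2|J_0|$.

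Step 1 gives $\int\phi_k^{1+\lambda}s_m^{-\lambda}\le e^{c\Delta_k}$ and $\int\sqrt{\phi_ks_m}\le Ke^{-\Delta_k}$. Summing over the cells,
$$\int s_{m_0}^{1+\lambda}s_m^{-\lambda}e^{-c\Delta}\le n^2,\qquad\int\sqrt{s_{m_0}s_m}\,e^\Delta\le n^2 .$$
Put $\ell=\ln(s/s_m)$ and $\ell_0=\ln(s/s_{m_0})$. It follows that
$$U=\big(\lambda\ell-(1+\lambda)\ell_0-c\Delta-3\ln n\big)_+,\qquad V=\big(\Delta-\tfrac12(\ell+\ell_0)-3\ln n\big)_+$$
satisfy $Pe^U\le1+1/n$ and $Pe^V\le1+1/n$.

Let $T=1+3\ln n$ and $g=(\Delta-T)_+$. Then $g\le V+\frac12(\ell-1)_++\frac12(\ell_0-1)_+$. Moreover $P(\ell-1)_+\le P(e^{-\ell}-1+\ell)\le\mathrm{KL}(s,s_m)$, and likewise for $\ell_0$. Hence $Pg\le2r_m$.

The bounds $\Delta\le T+g$ and $\Delta\le2P\Delta+G$ give $\Delta\le2T+2Pg+(g\wedge G)$. With $T'=(2c+2)T/\lambda$, the definition of $U$ now yields
$$(\ell-T')_+\lesssim U+(\ell_0-1)_++r_m+(g\wedge G). \tag{14}$$

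**Step 3. Empirical averages.** The weights $y_m=p+2\ln K$ satisfy $\sum_me^{-y_m}\le2$. Use in turn Lemma 1, inequality (1), and the fact that $g$ is constant on cells. Simultaneously for all the models considered,
$$P_n(\ell\wedge T')\le3r_m+\frac{T'(y_m+W)}n,\qquad P_nU\le\frac{y_m+W'}n,\qquad P_n(g\wedge G)\le2Pg+GQ .$$
Here $\mathbb EW\le2$, $\mathbb EW'\le2e$ and $Q=\sum_k(P_n(\Gamma_k)-2P(\Gamma_k))_+$. The inequality $(x-b)_+\le x^2/(4b)$, with $b=P(\Gamma_k)$ and $x=P_n(\Gamma_k)-b$, gives $\mathbb EQ\le K_0/(4n)$.

With (14), these bounds give $L_n(s_m)\lesssim r_m+Ty_m/n+W_3$, where
$$W_3=(TW+W')/n+P_n(\ell_0-1)_++GQ .$$
Finally, $T\le3(\Lambda_m+\ln(D_m/p))$ for every $m\in\mathcal M$. At $m_0$ this gives $T\lesssim D_{m_0}\Lambda_{m_0}$, so $\mathbb EW_3\lesssim r_{m_0}$. For $D_m>p/2$ it gives $Ty_m\lesssim D_m\Lambda_m$, because $p\ln(D_m/p)\le D_m$ and $\ln^2D_m\le D_m$. □

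*End of the proof of Theorem 1.* By (12), $r_{m_0}\le r_m\le2(\mathrm{KL}(s,S_m)+\mathrm{pen}(m))$ for all $m$. If $r_{m_0}>1$, then (5) follows from $d_H^2\le2$. Otherwise every $m\in\mathcal M^L$ satisfies
$$d_H^2(s,\hat s_{\hat m})\lesssim\mathrm{KL}(s,S_m)+\mathrm{pen}(m)+\frac{W_1+\bar\tau W_2}n+W_3 .$$
For $D_m\le p/2$ this is (13). For $p/2<D_m\le n$ it follows from (7) and Lemma 4. For $D_m>n$ it holds because $\mathrm{pen}(m)\ge2$. Take the infimum and the expectation. □

## C Dependence of the constant on the parameter bounds

**Proposition 1.** *With penalty (4) and arbitrary random subcollections, no pair $(\kappa,C)$ makes (5) valid for all values of $A_\mu$.*

*Proof.* Fix $\kappa$ and an integer $N$. Take $p=N^2+1$, $a_\sigma=A_\sigma=1$, and let $A_\mu=A\to\infty$ through even integers. Put $n=NA^2/2$ and $\epsilon=N/n$. With $\varphi$ the standard Gaussian density and $(e_j)$ the canonical basis, let $s$ be the mixture
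$$s^*=(1-\epsilon)\varphi(\cdot-e_p)+\frac\epsilon{N^2}\sum_{j<p}\varphi(\cdot-Ae_j)$$
conditioned on $\|y\|\le2A$. The mass removed is exponentially small in $A^2$, so up to probability $o(1)$ the sample is drawn from $s^*$.

Projecting the means onto this ball keeps a mixture in its model and does not decrease it on the ball. So the $s_m$ can be chosen to satisfy (3) with $\tau=8A^2+1$.

Let $\nu\sim\mathrm{Bin}(n,\epsilon)$ count the observations from the components $j<p$, and let $I=\{j<p:\max_iY_{ij}>A/2\}$. With probability tending to one, $I$ lists the components of these observations. Thus $\mathbb E|I|\le N+o(1)$.

Let $\mathcal M^L$ consist of $m_1=(p,I^c)$ and $m_2=(p,\{1,\dots,p-1\})$, with equality in (4). Both dimensions exceed $p$, so both penalties tend to zero. Moving the means $Ae_j$, $j\in I$, to the origin gives $\mathrm{KL}(s,S_{m_1})\le|I|/N^2+o(1)$ by convexity. The right side of (5) is therefore at most $17C/N+o(1)$.

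Moving $e_p$ to the origin instead gives $t_2\in S_{m_2}$ with $\mathrm{KL}(s^*,t_2)\le\frac12$ and $|\ln(s^*/t_2)|\le|y_p-\frac12|$. By Chebyshev's inequality, $L_n(\hat s_{m_2})\le\frac12+o_P(1)$.

For $t\in S_{m_1}$, put $t'=(1-\epsilon)t+\epsilon s^*$, a mixture with $2p$ components. By (11), $L_n(t')\ge-o_P(1)$ uniformly in $t$. Also $\ln(t'/t)\ge\ln(1-\epsilon)$ everywhere, and $\ln(t'/t)\ge A^2/2-O_P(A)$ at each of the $\nu$ observations. Hence $L_n(\hat s_{m_1})\ge\nu/N-o_P(1)$.

Since $\mathbb P(\nu>N/2)\ge1-4/N$, the model $m_2$ is selected with probability at least $1-4/N-o(1)$. Comparing last marginals, every $t\in S_{m_2}$ has $d_H^2(s,t)\ge2(1-e^{-1/8})-o(1)>1/5$. So (5) would force $(1-4/N)/5\le17C/N$, which fails for large $N$. □
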